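# A Finite-Sample Hájek–Le Cam Theorem for Distributional Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Return distributions and value functions have the same worst-case sample complexity under a generative model. We determine how accurately return distributions can be estimated near a *given* environment, including the leading constant. Our main result is a non-asymptotic Hájek–Le Cam theorem, valid for every trajectory functional and every norm. Suppose the number $N$ of samples per state exceeds the effective horizon $H$ by a polylogarithmic factor. Then the optimal locally averaged risk is $1+o(1)$ times that of the efficient Gaussian, and one prior-free estimator attains it. The number of states enters only through logarithms. We deduce that, on a given instance, return distributions can require $\widetilde\Theta(H^2)$ times as many samples as values, and never more. We also show that certainty equivalence can miss the optimal error by a factor $\widetilde\Omega(H/\sqrt N)$.

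## 1 Introduction

Distributional reinforcement learning (RL) predicts the law of the return from each state, where classical RL predicts its mean (Bellemare et al., 2023). Rowland et al. (2024) asked how many transitions this takes, and whether it takes more than value estimation. They showed that their direct categorical fixed-point algorithm (DCFP) reaches Wasserstein error $\varepsilon$ from $\widetilde O(H^3\varepsilon^{-2})$ samples per state. This is also the minimax rate for values.

That result matches two worst cases. It does not say how well the return distributions of a particular environment can be learnt, which algorithm learns them best, or how the task compares with value estimation in the same environment. Classical efficiency theory (Hájek, 1972; Le Cam, 1972) addresses such questions when the environment is fixed and $N\to\infty$. It is silent when $N$ is comparable to the horizon and far smaller than the number of states.

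We prove that its conclusions hold in this regime too. On average over a shrinking neighbourhood of any environment, an explicit unbiased estimator has an approximately Gaussian error. Every other estimator, even one told the neighbourhood, suffers that error plus a shift. The theorem applies to any functional that has a bounded unbiased estimator, under any norm, and it gives the sharp constant.

The resulting picture differs from the minimax one. Distributional RL can be harder than value estimation by a factor $H^2$ in samples, and this exponent is exact. DCFP, although near-minimax, can be polynomially worse than optimal on the instance at hand.

## 2 Background

We consider a Markov reward process (MRP) with finite state space $\mathcal X$, known rewards $r:\mathcal X\to[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=(1-\gamma)^{-1}$. For a transition matrix $Q$ with rows $Q_x$, let $\eta_Q(x)$ be the law of the return $G=\sum_{t\ge0}\gamma^tr(X_t)$ from $X_0=x$, and let $V_Q(x)$ be its mean. The letters $C,c$ denote positive universal constants, whose values may change between occurrences.

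### 2.1 Estimation with a generative model

The data $S$ consist of independent samples $X^x_1,\dots,X^x_N\sim Q_x$ for each state $x$. *Certainty equivalence* outputs $\eta_{\hat P}$, where $\hat P$ is the empirical transition matrix. DCFP outputs a categorical approximation to $\eta_{\hat P}$ with the same means.

We identify distributions with their cumulative distribution functions (CDFs). Thus $\eta_Q$ lies in the Hilbert space $L^2([0,H])^{\mathcal X}$, which we norm by
$$|F|^2=H\sum_x\int_0^HF(x)(z)^2\,dz .$$
A *loss* is any seminorm $\|\cdot\|\le|\cdot|$. Examples are the supremum-Cramér distance, the supremum-Wasserstein distance, and the value error. The last two are
$$\|F\|_{w_1}=\max_x\int_0^H|F(x)(z)|\,dz,\qquad \|F\|_{\rm val}=\max_x\Big|\int_0^HF(x)(z)\,dz\Big| .$$
For a random element $Y$ we write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, and define $|Y|_2$ likewise.

### 2.2 The efficient Gaussian

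Let $\xi=(\xi_{xy})$ be an array of independent standard Gaussians, and put
$$Z_Q(\xi)_{xy}=\sqrt{Q_{xy}}\,\xi_{xy}-Q_{xy}\sum_{y'}\sqrt{Q_{xy'}}\,\xi_{xy'} .$$
This is the limit in law of $\sqrt N(\hat P-Q)$. The map $Q\mapsto\eta_Q$ is differentiable (Appendix D.2). The *efficient Gaussian* and the *efficient error* are
$$\mathbb Z_Q=D\eta_Q[Z_Q],\qquad \mathcal E(Q)=(\mathbb E_\xi\|\mathbb Z_Q\|^2)^{1/2}.$$
For fixed $Q$, certainty equivalence obeys a central limit theorem with limit $\mathbb Z_Q$ (Zhang et al., 2023). Asymptotic theory therefore suggests $\mathcal E(Q)/\sqrt N$ as the best achievable error.

## 3 Instance-wise distributional reinforcement learning

No lower bound holds at a single matrix, since a constant estimator is exact there. As in the classical theory, we average over a small neighbourhood. Write $\mathrm{Dir}(nP)$ for the law of a matrix whose rows are independent Dirichlet vectors with parameters $nP_x$.

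**Definition 3.1.** A prior $\Pi$ is *$(n,a)$-smooth* if it is a mixture of laws $\mathrm{Dir}(nP')$ in which every non-zero entry of $nP'$ is at least $a$.

Every $P$ has such a neighbourhood when $n\ge a$. If its non-zero entries are at least $a/n$, take $\mathrm{Dir}(nP)$. Otherwise, let $P'$ be the empirical matrix of $s=\lfloor n/a\rfloor$ draws from each row of $P$, and draw $Q\sim\mathrm{Dir}(nP')$. In both cases $\mathbb EQ=P$, and $\mathrm{Var}(Q_xv)\le(2/s)\mathrm{Var}_{P_x}(v)$ for every function $v$. Our results allow $s=N/\mathrm{polylog}$, so the neighbourhood is only slightly wider than the sampling noise.

For $Q\sim\Pi$ and data drawn from $Q$, define
$$R_N(\tilde\eta,\Pi)=\|\tilde\eta-\eta_Q\|_2,\qquad R^*_N(\Pi)=\inf_{\tilde\eta}R_N(\tilde\eta,\Pi),\qquad \mathcal E(\Pi)=(\mathbb E\,\mathcal E(Q)^2)^{1/2}.$$
The infimum covers all estimators, including biased ones designed for $\Pi$ and for the loss. We ask when $R_N^*(\Pi)$ is close to $\mathcal E(\Pi)/\sqrt N$, and whether one estimator attains it for all priors and losses.

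## 4 Shuffled dynamic programming

Fix a depth $T\le N$. If the $t$-th transition of a trajectory uses the $t$-th sample stored at the current state, no sample is used twice, so the trajectory has exactly the right law. Our estimator averages this construction over all orderings of the data.

**Algorithm 1** (one shuffled pass).

1. Independently at each state, put the $N$ samples in uniformly random order.
2. Set $G^{(T)}=r$. For $t=T,\dots,1$, set $G^{(t-1)}(x)=r(x)+\gamma G^{(t)}(X^x_t)$ for all $x$.
3. Return $(\delta_{G^{(0)}(x)}:x\in\mathcal X)$.

The *shuffled estimator* $\hat\eta$ is the expected output given the data. A pass costs $O(T|\mathcal X|)$ operations, and the average of $K$ passes is within $H\sqrt{|\mathcal X|/K}$ of $\hat\eta$ in $|\cdot|_2$.

A pass composes single-sample backups, as in the stochastic categorical CDF Bellman equation of Rowland et al. (2024), but without projection. They use this object for analysis, and we use its conditional mean as the estimator. It is an instance of the following classical construction (Hoeffding, 1948).

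**Definition 4.1.** A Hilbert-valued functional $\theta$ is *estimable with order $T$ and bound $b$* if $\theta(Q)=\mathbb E_Q\,g$ for a function $g$ of $T$ samples per state with $|g|\le b$. Its *U-statistic* $U$ is the average of $g$ over all reorderings of the $N$ samples at each state.

## 5 Efficiency analysis

Fix an additive tolerance $\zeta\in(0,1)$, and set
$$L=\log(8H^2|\mathcal X|N/\zeta),\qquad T=\lceil4HL\rceil .$$
The tolerance enters only through $L$, so it may be polynomially small. Our main result is the following.

**Theorem 5.1.** *Let $\varepsilon\in(0,1/2]$, and suppose that for a sufficiently large universal constant $C$,*
$$a\ge CL/\varepsilon^2,\qquad n\ge T,\qquad N\ge CL^4n/\varepsilon^2. \tag{1}$$
*Then for every loss and every $(n,a)$-smooth prior $\Pi$,*
$$(1-\varepsilon)\frac{\mathcal E(\Pi)}{\sqrt N}-\zeta\ \le\ R_N^*(\Pi)\ \le\ R_N(\hat\eta,\Pi)\ \le\ (1+\varepsilon)\frac{\mathcal E(\Pi)}{\sqrt N}+\zeta .$$

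For fixed $\varepsilon$, condition (1) can be met once $N\gtrsim HL^5$. For comparison, the worst-case error $H^{3/2}/\sqrt N$ is as large as the whole range of returns at $N=H$.

Theorem 5.1 concerns averages over a neighbourhood. At a polylogarithmic cost, the guarantee also holds at the centre.

**Theorem 5.2.** *Suppose $N\ge CHL^9$. For every transition matrix $P$ and every loss, there is $n\in[N/(CL^6),N]$ such that*
$$\big(\mathbb E_P\|\hat\eta-\eta_P\|^2\big)^{1/2}\le CL^7R_N^*(\mathrm{Dir}(nP))+\zeta .$$

### 5.1 Structure of the proof of Theorem 5.1

**Reduction to estimable functionals.** Truncating the return at time $T$ reduces Theorem 5.1 to the next statement, which involves no Markov structure. Here $R^*_N$ and $\mathcal E$ are defined as before, with $\theta$ in place of $\eta$.

**Theorem 5.3.** *Let $\theta$ be estimable with any order $T$ and bound $b$, and let $\|\cdot\|\le|\cdot|$ be a seminorm. Let $\varepsilon\in(0,1/2]$ and any $L\ge\log(2|\mathcal X|N)$ satisfy (1), and let $\Pi$ be $(n,a)$-smooth. On an enlarged probability space there is a random element $\mathbb W$, centred Gaussian given the data and the mixture component, such that*
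$$\|\theta(Q)-U-\mathbb W\|_2+\Big|\,\|\mathbb W\|_2-\frac{\mathcal E(\Pi)}{\sqrt N}\Big|\le\varepsilon\frac{\mathcal E(\Pi)}{\sqrt N}+be^{-L}. \tag{2}$$
*Consequently, $R_N^*(\Pi)$ and $\|U-\theta(Q)\|_2$ both differ from $\mathcal E(\Pi)/\sqrt N$ by at most the right-hand side of (2).*

**Low effective degree.** The polynomial $\theta$ may have degree $T$ in every row. However, its expansion in the orthogonal polynomials of a Dirichlet prior decays geometrically in the *total* degree. It therefore behaves like a polynomial of degree $O(L)$, whatever the number of states.

**Concentration of the gradient.** Along a rotation that preserves the prior, a low-degree polynomial is a trigonometric polynomial. Bernstein's inequality then bounds its derivative in any norm. Applied to $D\theta$, this shows that the data determine the gradient up to relative error $O(L\sqrt{n/N})$.

**Linearisation.** We write the posterior as a smooth image of a Gaussian vector. Since the gradient is nearly constant, the Maurey–Pisier inequality shows that $\theta(Q)$ is nearly linear in that vector.

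**Removal of the prior.** The posterior mean depends on the prior. Markov's polynomial inequality, applied along the Gibbs sampler, shows that it is close to $U$ relative to the risk.

### 5.2 Other functionals and norms

By John's theorem, every norm on $\mathbb R^m$ satisfies $\|\cdot\|\le|\cdot|\le\sqrt m\|\cdot\|$ for some Euclidean norm. Theorem 5.3 thus covers any vector-valued function of a $T$-step trajectory in any norm, at the cost of adding $\log m$ to $L$. Examples include histograms of multivariate returns in total variation, and truncated hitting-time laws in Kolmogorov distance.

If no state can be visited twice, as in time-inhomogeneous episodic problems, every bounded trajectory functional has order $T=1$. Polylogarithmically many samples per state then suffice for efficiency, whatever the horizon.

## 6 Comparison with value estimation and with DCFP

We now return to the question of whether distributions are harder than values. Write $R^*_{w_1}$ and $R^*_{\rm val}$ for $R_N^*(\Pi)$ under the two losses. Let $d=\lceil C\log(HN)\rceil$ for a large constant $C$.

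**Theorem 6.1.** *Assume (1) with $\varepsilon=1/2$.*

*(a) For every $(n,a)$-smooth prior, $R^*_{\rm val}\le R^*_{w_1}\le CHL^2(R^*_{\rm val}+\zeta)$.*

*(b) If $d\le H$ and $n\ge aH$, there is an MRP $P$ on $2^{d+1}+2$ states for which $\Pi=\mathrm{Dir}(nP)$ is $(n,a)$-smooth and*
$$R^*_{\rm val}\le C\sqrt{d/n},\qquad R^*_{w_1}\ge cH/\sqrt{dN}-\zeta .$$

With $n$ as large as (1) permits and $\zeta=1/N$, the ratio in (b) is $\widetilde\Omega(H)$. By Theorem 5.1 the optimal risks scale as $N^{-1/2}$. The largest possible ratio of sample complexities is therefore $\widetilde\Theta(H^2)$.

**Proposition 6.2.** *Suppose $d\le H$ and $8d\le n\le N$. There is an MRP $P$ on $2^{d+1}-1$ states, with all transition probabilities in $\{0,1/2\}$, such that under $\mathrm{Dir}(nP)$ we have $R^*_{w_1}\le C\sqrt{d/n}$. Under the same prior, certainty equivalence, and DCFP with any number of atoms, have Wasserstein risk at least $cH/(dN)$.*

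Taking $n=N/\mathrm{polylog}$, the shuffled estimator has risk $\widetilde O(N^{-1/2})$ here. DCFP is worse by a factor $\widetilde\Omega(H/\sqrt N)$, which is $\widetilde\Omega(\sqrt H)$ at the smallest sample sizes covered. The cause is sample reuse: it creates biases of the same sign at many states, and these accumulate while the noise averages out.

## 7 Conclusion

The efficient Gaussian gives the optimal local error in distributional RL, with the sharp constant, from $\widetilde O(H)$ samples per state. On individual instances, distributions can be much harder than values, and certainty equivalence can be improved on by a polynomial factor.

The sharp constant is proved for local averages, while the guarantee at a single instance loses logarithms. We have not optimised the powers of $L$. Adaptive allocation of samples and policy optimisation are not covered.

---

# Appendices

- Appendix A discusses related work.
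- Appendix B collects standard tools.
- Appendix C proves four lemmas on Dirichlet priors.
- Appendix D proves Theorems 5.3 and 5.1.
- Appendix E proves Theorem 5.2.
- Appendix F proves the results of Section 6.

## A Related work

**Distributional RL.** Rowland et al. (2024) and Peng et al. (2024) prove worst-case rates. Zhang et al. (2023) and Peng and Zhang (2026) prove Gaussian limits for a fixed environment. Cheng and Zhang (2026) identify the local asymptotic minimax risk for the quantile fixed point at a fixed resolution. The instance-wise conclusions of these works are asymptotic.

**Value estimation.** Azar et al. (2013) found the minimax rate, and Li et al. (2020) extended it to $N=\widetilde\Omega(H)$. Khamaru et al. (2021) give instance-dependent bounds that match up to logarithms. Their lower bound requires $N\ge\gamma^2H^2$, and they ask what happens without their sample-size condition when rewards are deterministic. Theorem 5.1 answers this for locally averaged risk.

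Mannor et al. (2007) study the bias of certainty equivalence. Grünewälder and Obermayer (2011) Rao–Blackwellise Monte Carlo to obtain the best *unbiased* value estimator from episodes. Our estimator applies their idea to the generative model. Our contribution is its optimality among *all* estimators.

**Efficiency theory.** Yamato (1977) relates U-statistics to Dirichlet Bayes estimates, and Lo (1983) proves an asymptotic Gaussian limit for Dirichlet posteriors. Koltchinskii and Zhilova (2021) obtain high-dimensional efficiency for smooth real functionals in Gaussian models, under conditions linking smoothness and dimension.

**Techniques.** The eigenvalues in Lemma C.1 are known (Diaconis et al., 2008; Khare and Zhou, 2009). Applying one-variable polynomial inequalities along semigroups and rotations follows Eskenazis and Ivanisvili (2020a,b). Appendix E draws on leave-one-out analysis (Agarwal et al., 2020), the total-variance argument (Azar et al., 2013), and the method of mixtures (de la Peña et al., 2004).

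## B Standard tools

The kernel $g$ takes finitely many values, so we may assume that $\theta$ takes values in a finite-dimensional space. The following facts hold for every seminorm.

**(F1)** If $W,W'$ are centred Gaussian vectors with $\mathrm{Cov}\,W\preceq\rho^2\,\mathrm{Cov}\,W'$, then $\|AW\|_2\le\rho\|AW'\|_2$ for every linear $A$. This follows from Jensen's inequality, since $\rho W'$ has the law of $W$ plus an independent centred Gaussian.

**(F2)** (Maurey–Pisier; Pisier, 1986.) If $\xi,\xi'$ are independent standard Gaussian vectors and $\Theta$ is $C^1$ with bounded derivative, then $\|\Theta(\xi)-\mathbb E\Theta(\xi)\|_2\le\frac\pi2\|D\Theta_\xi[\xi']\|_2$.

**(F3)** (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023.) Suppose a density on $\mathbb R$ is proportional to $e^{-f}$ with $e^{-\delta}\le f''\le e^\delta$. The increasing map $F$ that transports $N(0,1)$ to it satisfies $e^{-\delta/2}\le F'\le e^{\delta/2}$.

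**(F4)** (Markov; Bernstein.) A polynomial $p$ of degree at most $k$ satisfies $\max_{[0,h]}\|p'\|\le(2k^2/h)\max_{[0,h]}\|p\|$. A trigonometric polynomial of degree at most $k$ satisfies $\max\|p'\|\le k\max\|p\|$. The vector-valued forms follow from the scalar ones by Hahn–Banach.

**(F5)** (Ledoux and Talagrand, 1991.) For independent symmetric $Y_x$ and scalars $c_x$, we have $\|\sum c_xY_x\|_2\le\max|c_x|\,\|\sum Y_x\|_2$. For a centred Gaussian $Y$ and $p\ge2$, we have $(\mathbb E\|Y\|^p)^{1/p}\le C\sqrt p\,\|Y\|_2$.

**Lemma B.1.** *Let $\theta$ be estimable with order $T$ and bound $b$.*

*(a) If $v$ has zero row sums, then $|D\theta_Q[v]|\le Tb\sum_{x,y}|v_{xy}|$.*

*(b) For each $Q$, we have $\mathbb E_\xi|D\theta_Q[Z_Q]|^2\le T\,\mathbb E_Q|g-\theta(Q)|^2$.*

*(c) For fixed $P$, the functional $\phi(Q)=D\theta_Q[Z_P(\cdot)]$, with values in $L^2$ of the Gaussian array, is estimable with order $T$ and bound $Tb|\mathcal X|^2$.*

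*Proof.* Let $g^{x,t,y}$ be $g$ with the argument $X^x_t$ replaced by $y$, and put $g_{x,t}(y)=\mathbb E_Qg^{x,t,y}$. The product rule gives $D\theta_Q[v]=\sum_{x,t,y}v_{xy}g_{x,t}(y)$. This proves (a), and proves (c) with the kernel $\sum(Z_P)_{xy}g^{x,t,y}$.

The left-hand side of (b) is $\sum_x\mathrm{Var}_{Q_x}(\sum_tg_{x,t})\le T\sum_{x,t}\mathrm{Var}_{Q_x}(g_{x,t})$. The centred variables $g_{x,t}(X^x_t)$ are projections of $g-\theta(Q)$ on orthogonal subspaces, so Bessel's inequality proves (b). ∎

## C Estimable functionals under a Dirichlet prior

In this appendix $Q\sim\Pi=\mathrm{Dir}(nP)$, and $\theta$ is estimable with order $T$ and bound $b$. Define
$$K_N\psi=\mathbb E[\psi(Q)\mid S],\qquad M_N\psi=\mathbb E[K_N\psi\mid Q].$$
Both are contractions for $\|\cdot\|_2$, and $M_N=K_N^*K_N$ on $L^2(\Pi)$.

### C.1 The spectrum

For each row, consider the polynomials of degree at most $j$ that are orthogonal to all those of lower degree. Tensor products of these spaces give an orthogonal decomposition $\theta=\sum_{\mathbf j}\theta_{\mathbf j}$, where $\mathbf j=(j_x)$ and $0\le j_x\le T$. The component $\theta_{\mathbf j}$ has total degree at most $|\mathbf j|=\sum_xj_x$.

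**Lemma C.1.** *For any $P$, $n$ and $N\ge T$, the operator $M_N$ acts on component $\mathbf j$ as multiplication by*
$$\lambda_{\mathbf j}(N)=\prod_x\prod_{i=0}^{j_x-1}\frac{N-i}{n+N+i}.$$
*Moreover $U=K_N\psi$ almost surely, where $\psi=\sum\theta_{\mathbf j}/\lambda_{\mathbf j}(N)$. If $n\ge T$ and $N\ge2T$, then*
$$\sum_{\mathbf j}2^{|\mathbf j|}|\theta_{\mathbf j}|_2^2\le b^2,\qquad\sum_{\mathbf j}\lambda_{\mathbf j}(N)^{-N/(6n)}|\theta_{\mathbf j}|_2^2\le b^2. \tag{3}$$

*Proof.* Consider one row, with counts $N_y$, and a monomial $Q^\alpha$ of degree $j$. In terms of rising factorials, its posterior mean is $\prod_y(nP_y+N_y)^{(\alpha_y)}/(n+N)^{(j)}$. The numerator is the product of falling factorials $\prod_y(N_y)_{\alpha_y}$ plus terms of lower degree. Given $Q$, that product has mean $(N)_jQ^\alpha$.

So $M_N$ multiplies $Q^\alpha$ by the stated factor, modulo lower degrees. Being self-adjoint, it acts by that factor on the $j$-th orthogonal space. Independence of the rows gives the product formula.

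Both $U$ and $K_N\psi$ are functions of the counts with conditional mean $\theta(Q)$. They agree by completeness of the multinomial family.

Now put $\chi=\sum\theta_{\mathbf j}/\lambda_{\mathbf j}(T)$. Then
$$\langle\chi,\theta\rangle=\langle K_T\chi,g\rangle\le b\,\langle\chi,M_T\chi\rangle^{1/2}=b\,\langle\chi,\theta\rangle^{1/2},$$
so $\sum|\theta_{\mathbf j}|_2^2/\lambda_{\mathbf j}(T)\le b^2$. When $n\ge T$, each factor of $\lambda_{\mathbf j}(T)$ is at most $1/2$, which gives the first bound in (3). The second follows because, for $i<T$,
$$\log\frac{n+T+i}{T-i}\ge\frac{n+2i}{3n},\qquad\log\frac{n+N+i}{N-i}\le\frac{n+2i}{N/2}.\qquad∎$$

For the rest of this appendix, the non-zero entries of $nP$ are at least $a$, and $k$ is an integer with
$$\log(2|\mathcal X|N)\le k\le a/4,\qquad T\le n\le N/(144k^2).$$
Put $\delta=\sqrt{k/a}$. We write $\mathrm{negl}$ for any term bounded by $Cb(|\mathcal X|N)^Ce^{-ck}$. Let $\xi'$ be a standard Gaussian array independent of everything else, and put
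$$Z'=Z_P(\xi'),\qquad\mathcal E_0(\theta)=\|D\theta_Q[Z']\|_2 .$$

### C.2 The U-statistic is close to the posterior mean

**Lemma C.2.** $\ \|U-K_N\theta\|_2\le Ck^2(n/N)\,\|\theta-\mathbb E\theta\|_2+\mathrm{negl}$.

*Proof.* Subtracting a constant, assume $\mathbb E\theta=0$; this preserves (3). Let $J=I-M_N$ and $\lambda_{\mathbf j}=\lambda_{\mathbf j}(N)$. Then $\psi-\theta=J\psi$, so $U-K_N\theta=K_NJ\psi$. It suffices to bound $\|J\psi\|_2$.

The operator $e^{-tJ}=e^{-t}\sum_it^iM_N^i/i!$ is a contraction for $\|\cdot\|_2$. Let $p(t)$ be the degree-$k$ Taylor polynomial of $e^{-tJ}\psi$ at $t=0$. Component $\mathbf j$ of the remainder is $\theta_{\mathbf j}$ times a scalar of modulus at most
$$\frac{(t(1-\lambda_{\mathbf j}))^{k+1}}{(k+1)!\,\lambda_{\mathbf j}}\le2^{-k}\frac{e^{2t(1-\lambda_{\mathbf j})}}{\lambda_{\mathbf j}}\le2^{-k}\lambda_{\mathbf j}^{-2t-1}.$$
For $0\le t\le h:=N/(36n)$ we have $4t+2\le N/(6n)$. By orthogonality and (3), the remainder then has $|\cdot|_2$-norm at most $2^{-k}b$. Hence $\|p(t)\|_2\le\|\psi\|_2+2^{-k}b$ on $[0,h]$. By (F4),
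$$\|J\psi\|_2=\|p'(0)\|_2\le\frac{2k^2}h\big(\|\theta\|_2+\|J\psi\|_2+2^{-k}b\big).$$
Since $2k^2/h\le1/2$, rearranging proves the claim. ∎

### C.3 A reverse Poincaré inequality

**Lemma C.3.** $\ \mathcal E_0(\theta)\le Ck\sqrt n\,\|\theta\|_2+\mathrm{negl}$.

*Proof.* On the support of $P$, write $Q_{xy}=\Gamma_{xy}/\Gamma_x$, where $\Gamma_x=\sum_y\Gamma_{xy}$ and
$$\Gamma_{xy}=\tfrac12|u_{xy}|^2+\Gamma'_{xy}.$$
Here $u_{xy}$ is a standard Gaussian vector of dimension $2\lfloor nP_{xy}\rfloor$, and $\Gamma'_{xy}$ is gamma with shape the fractional part of $nP_{xy}$. All these variables are independent. Let $u_x=(u_{xy})_y$. Let $w_x$ be an independent standard Gaussian vector projected orthogonally to $u_x$, and put $h_x=|u_x|w_x/|w_x|$.

Replace each $u_x$ by $u_x\cos t+h_x\sin t$. This preserves both its law and its length. The resulting matrix $Q(t)$ therefore has law $\Pi$, and its entries are trigonometric polynomials of degree at most two. For any polynomial $p$ of total degree at most $m$, (F4) applied in $L^2$ gives
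$$\|Dp_Q[\dot Q]\|_2\le2m\|p\|_2,\qquad\text{where }\dot Q_{xy}=\langle u_{xy},h_{xy}\rangle/\Gamma_x .$$

Let $E$ be the event that $|u_{xy}|^2\ge nP_{xy}$ and $\Gamma_{xy}\le2nP_{xy}$ for all $x,y$. Chernoff bounds give $\mathbb P(E^c)\le C|\mathcal X|^2e^{-ca}$. Condition on a value of $(u,\Gamma')$ in $E$, and put $W_{xy}=\langle u_{xy},w_{xy}\rangle/\Gamma_x$. This array is Gaussian with independent rows, and
$$\mathrm{Var}\Big(\sum_yW_{xy}v_y\Big)=\Gamma_x^{-2}\min_{s\in\mathbb R}\sum_y|u_{xy}|^2(v_y-s)^2\ge\frac{\mathrm{Var}_{P_x}(v)}{4n}.$$
Thus $\mathrm{Cov}\,Z'\preceq4n\,\mathrm{Cov}\,W$.

Also $W_x=(|w_x|/|u_x|)\dot Q_x$. The rows $\dot Q_x$ are independent, symmetric, and independent of the lengths $|w_x|$. Moreover, $\mathbb E\max_x|w_x|^2/|u_x|^2\le C(n+\log|\mathcal X|)/n\le C$. Applying (F1), then (F5), and integrating gives
$$\|1_E\,Dp_Q[Z']\|_2\le Cm\sqrt n\,\|p\|_2 .$$

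Apply this to $\sum_{|\mathbf j|\le k}\theta_{\mathbf j}$, and to $\sum_{|\mathbf j|=m}\theta_{\mathbf j}$ for each $m>k$. By (3), the latter has norm at most $2^{-m/2}b$. Summing bounds $\|1_ED\theta_Q[Z']\|_2$ as required. The contribution of $E^c$ is negligible by Lemma B.1(a). ∎

### C.4 Linearisation

**Lemma C.4.** *Let $S'$ consist of the first $N'\in\{0,N\}$ samples per state, and let $A$ be either $0$ or $\mathbb E[D\theta_Q\mid S']$. On an enlarged probability space there is a standard Gaussian array $\xi$, independent of $S'$, such that*
$$\Big\|\sqrt{n+N'}\,\big(\theta(Q)-\mathbb E[\theta(Q)\mid S']\big)-A[Z_P(\xi)]\Big\|_2\le\frac\pi2\|(D\theta_Q-A)[Z']\|_2+C\delta\,\mathcal E_0(\theta)+\mathrm{negl}.$$
*In addition, $|\mathcal E(\Pi)-\mathcal E_0(\theta)|\le C\delta\,\mathcal E_0(\theta)+\mathrm{negl}$.*

*Proof.* Let $i=(x,y)$ range over the support of $P$. Given $S'$, the rows of $Q$ are normalised vectors of independent gamma variables $\Gamma_i$. The shape $\beta_i$ is $nP_i$ plus the observed count, so $\beta_i\ge a$.

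**Gaussian coordinates.** The variable $Y_i=\sqrt{\beta_i}\log(\Gamma_i/\beta_i)$ has density proportional to $e^{-f}$, where $f(0)=f'(0)=0$ and $f''(y)=e^{y/\sqrt{\beta_i}}$. On $I=[-\sqrt k,\sqrt k]$ we have $e^{-\delta}\le f''\le e^\delta$. Let $\tilde f$ be the $C^2$ function that equals $f$ on $I$ and is quadratic on each side of $I$.

By convexity, both $f$ and $\tilde f$ are at least $|y|\sqrt k/4$ outside $I$. The two laws therefore give mass at most $Ce^{-ck}$ to $I^c$, and they have the same conditional law on $I$. Independently for each $i$, couple $Y_i$ to a variable $\tilde Y_i$ of density proportional to $e^{-\tilde f}$, so that $Y_i=\tilde Y_i\in I$ with probability at least $1-Ce^{-ck}$.

By (F3), $\tilde Y_i=F_i(\xi_i)$, where $\xi$ is standard Gaussian given $S'$ and $e^{-\delta/2}\le F_i'\le e^{\delta/2}$. Let $\Psi(\xi)$ be the transition matrix with entries proportional, within each row, to $\beta_i\exp(F_i(\xi_i)/\sqrt{\beta_i})$. Differentiating,
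$$\sqrt{n+N'}\,D\Psi_\xi[\xi']_{xy}=c_{xy}\xi'_{xy}-\Psi_{xy}\sum_{y'}c_{xy'}\xi'_{xy'},\qquad c_i=\Psi_iF_i'(\xi_i)\sqrt{\frac{n+N'}{\beta_i}} .$$
Write this array as $Z'+W$.

**The good event.** When all the couplings succeed, $Q=\Psi(\xi)$, and $Q_i$ is within a factor $e^{2\delta}$ of $\beta_i/(n+N')$. The case $N'=0$ shows that, with the same probability bound, every $Q_i$ is within a factor $e^{2\delta}$ of $P_i$. Let $E$ be the intersection of these two events, so that $\mathbb P(E^c)\le C|\mathcal X|^2e^{-ck}$.

On $E$, the covariances of $Z_Q$ and $Z'$ agree within a factor $e^{2\delta}$. With (F1) and Lemma B.1(a), this proves the last assertion of the lemma.

On $E$ we also have $|c_i-\sqrt{P_i}|\le C\delta\sqrt{P_i}$. If $P_xv=0$, then
$$\sum_yW_{xy}v_y=\sum_y\xi'_{xy}\big[(c_{xy}-\sqrt{P_{xy}})v_y-c_{xy}\,Q_xv\big],\qquad|Q_xv|\le C\delta\,\mathrm{Var}_{P_x}(v)^{1/2}.$$
The rows of $W$ sum to zero and are independent as functions of $\xi'$. Hence $\mathrm{Cov}_{\xi'}W\preceq C\delta^2\,\mathrm{Cov}\,Z'$ on $E$.

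**Conclusion.** Given $S'$, apply (F2) to $\Theta(\xi)=\sqrt{n+N'}\,\theta(\Psi(\xi))-A[Z_P(\xi)]$. On $E$,
$$D\Theta_\xi[\xi']=(D\theta_Q-A)[Z']+D\theta_Q[W],$$
and (F1) bounds the last term by $C\delta\,\mathcal E_0(\theta)$. The contribution of $E^c$ is negligible, by Lemma B.1(a) and $c_i\le C\sqrt N$. Replacing $\theta(\Psi(\xi))$ by $\theta(Q)$ also costs a negligible term. ∎

## D Proofs of Theorems 5.3 and 5.1

### D.1 Proof of Theorem 5.3

First let $\Pi=\mathrm{Dir}(nP)$. Take $k=\lceil C_0L\rceil$, where $C_0$ is large enough that the negligible terms below total at most $be^{-L}/2$. For $C$ large in (1), the assumptions of Appendix C hold, and $\varepsilon_0=k^2\sqrt{n/N}+\delta$ is as small a constant multiple of $\varepsilon$ as we wish. Write $\mathcal E_0=\mathcal E_0(\theta)$ and $\bar A=\mathbb E[D\theta_Q\mid S]$.

Lemma C.4 with $N'=0$ and $A=0$ gives $\sqrt n\,\|\theta-\mathbb E\theta\|_2\le C\mathcal E_0+\mathrm{negl}$. By Lemma C.2,
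$$\sqrt N\,\|U-K_N\theta\|_2\le C\varepsilon_0\mathcal E_0+\mathrm{negl}. \tag{4}$$

Next consider the gradient functional $\phi$ of Lemma B.1(c). Equip its range with the seminorm $(\mathbb E\|\cdot\|^2)^{1/2}$, averaged over its own Gaussian array, so that $\|\phi\|_2=\mathcal E_0$. Its bound differs from $b$ by a polynomial factor, which negligible terms absorb. Apply Lemma C.4 to $\phi$ with $N'=N$ and $A=0$, and then apply Lemma C.3 to $\phi$:
$$\|(D\theta_Q-\bar A)[Z']\|_2=\|\phi-K_N\phi\|_2\le\frac{C\mathcal E_0(\phi)}{\sqrt N}+\mathrm{negl}\le C\varepsilon_0\mathcal E_0+\mathrm{negl}. \tag{5}$$

Now apply Lemma C.4 to $\theta$ with $N'=N$ and $A=\bar A$. Put $\mathbb W=\bar A[Z_P(\xi)]/\sqrt{n+N}$, which is centred Gaussian given $S$. With (4) and (5), we get
$$\sqrt N\,\|\theta(Q)-U-\mathbb W\|_2\le C\varepsilon_0\mathcal E_0+\mathrm{negl}.$$
By (5), $\sqrt{n+N}\,\|\mathbb W\|_2=\|\bar A[Z']\|_2$ is within $C\varepsilon_0\mathcal E_0+\mathrm{negl}$ of $\mathcal E_0$. The last assertion of Lemma C.4 replaces $\mathcal E_0$ by $\mathcal E(\Pi)$. Since $n/N\le\varepsilon_0$, each term on the left of (2) is at most half the right-hand side.

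For a mixture, construct $\mathbb W$ within each component. Both bounds pass to the mixture by Minkowski's inequality, which proves (2).

Finally, let $\tilde\theta$ be any estimator and put $Y=U-\tilde\theta$. Conditional symmetry of $\mathbb W$ gives $\|Y+\mathbb W\|_2=\|Y-\mathbb W\|_2$, so both are at least $\|\mathbb W\|_2$. Therefore
$$\|\theta(Q)-\tilde\theta\|_2\ge\|\mathbb W\|_2-\|\theta(Q)-U-\mathbb W\|_2 .$$
This proves the lower bound on $R_N^*(\Pi)$. The upper bound on the risk of $U$ follows from (2) and the triangle inequality. ∎

### D.2 Proof of Theorem 5.1

Let $\eta^t_Q$ be the law of the truncated return $G_t=\sum_{s\le t}\gamma^sr(X_s)$. It is estimable with order $t$ and bound $b=H\sqrt{|\mathcal X|}$, and $\hat\eta$ is the U-statistic of $\eta^T$. Since $|G-G_T|\le H\gamma^{T+1}$, we have $|\eta_Q-\eta^T_Q|\le be^{-2L}$.

The increment $\eta^t-\eta^{t-1}$ has order $t$ and bound $\sqrt{H|\mathcal X|\gamma^t}$. By Lemma B.1(a), the derivatives of the increments are uniformly summable, so $\eta$ is differentiable. By Lemma B.1(b) and $\sqrt t\,\gamma^{t/4}\le\sqrt H$,
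$$\big|\mathbb Z_Q-D\eta^T_Q[Z_Q]\big|_2\le\sum_{t>T}\sqrt{tH|\mathcal X|\gamma^t}\le b\sum_{t>T}e^{-t/(4H)}\le4Hbe^{-L}. \tag{6}$$
Apply Theorem 5.3 to $\eta^T$. The additive errors total at most $8Hbe^{-L}\le\zeta$. ∎

## E Proof of Theorem 5.2

We show that $\eta^T$ is close to a low-degree Taylor polynomial at $P$, and then extrapolate in the width of the prior. Throughout, $P$ is arbitrary, $Q\sim\mathrm{Dir}(nP)$, $\Delta=Q-P$ and $\bar P=(P+Q)/2$.

### E.1 Self-normalised concentration

**Lemma E.1.** *Fix a state $x$, a complex vector $v$ and $\rho\in(0,1]$. With probability at least $1-Ce^{-cn\rho}$, we have $|\Delta_xv|^2\le\rho\,\mathrm{Var}_{\bar P_x}(v)$.*

*Proof.* It suffices to treat real $v$ with $P_xv=0$ and $s^2=P_xv^2>0$. Write $Q_{xy}=\Gamma_y/\Gamma$ with independent gamma variables. Put $A=\sum\Gamma_yv_y$ and $B=\sum\Gamma_yv_y^2+2ns^2$.

For real $u$ we have $(1-u+u^2)^{-1}\le1+u+u^2\le e^{u+u^2}$. The gamma moment generating function therefore gives $\mathbb E\exp(\lambda A-\lambda^2(B-ns^2))\le1$ for all real $\lambda$. Integrating against the density proportional to $e^{-\lambda^2ns^2}$ yields
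$$\mathbb E\big[\sqrt{ns^2/B}\;e^{A^2/(4B)}\big]\le1 .$$
Since $\mathbb EB=3ns^2$, Cauchy–Schwarz gives $\mathbb Ee^{A^2/(8B)}\le2$.

With the stated probability, then, $A^2\le n\rho B/32$ and $\Gamma\ge n/2$. On this event,
$$(Q_xv)^2\le\frac\rho4(Q_xv^2+P_xv^2)=\frac\rho2\Big(\mathrm{Var}_{\bar P_x}(v)+\frac{(Q_xv)^2}4\Big).$$
Rearranging finishes the proof. ∎

### E.2 Stability under complex perturbations

Fix a state $x_0$ and a real frequency $\omega$. Let $D_s=\mathrm{diag}(e^{i\omega\gamma^sr(x)})$, and define
$$\vartheta(W)=(D_0W\cdots D_{T-1}WD_T\mathbf 1)(x_0).$$
For a transition matrix $W$, this is the characteristic function of $G_T$ from $x_0$.

**Lemma E.2.** *For fixed $z\in\mathbb C$ with $|z|=2$, we have $|\vartheta(P+z\Delta)|\le2$ with probability at least $1-C|\mathcal X|^2T^2e^{-cn/T}$.*

*Proof.* Put $W=P+z\Delta=\bar P+(z-\frac12)\Delta$. Let $W^x$ be $W$ with row $x$ replaced by $P_x$.

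We consider the terminal data $(u,v)=(T,D_T\mathbf 1)$, and $(u,e_y)$ for $0\le u\le T$ and $y\in\mathcal X$. For each, define a sequence $V$ by $V_u=v$, $V_s=D_sWV_{s+1}$ for $s<u$, and $V_s=0$ for $s>u$. Define $V^x$ in the same way from $W^x$. Write $E^{x,u}$ for the sequence $V^x$ with terminal data $(u,e_x)$.

Let $\mu_s$ be the time-$s$ law of the $\bar P$-chain started at $x_0$, and put $w_s=(1+1/T)^{s+1}\mu_s$. Define the seminorms
$$\langle V\rangle_x^2=\sum_{s<T}w_s(x)\mathrm{Var}_{\bar P_x}(V_{s+1}),\qquad[V]_x^2=\sum_{s<T}w_s(x)|\Delta_xV_{s+1}|^2 .$$
Put $\rho=1/(320T)$. Each $V^x$ is independent of $Q_x$. By Lemma E.1 and a union bound, with the stated probability,
$$[V^x]_x\le\sqrt\rho\,\langle V^x\rangle_x\quad\text{for all }x\text{ and all terminal data}. \tag{7}$$
The rest of the argument is deterministic.

For $s<u$, Young's inequality and $|z-\frac12|^2\le7$ give
$$|V_s(x)|^2\le(1+1/T)\big(\bar P_x|V_{s+1}|^2-\mathrm{Var}_{\bar P_x}(V_{s+1})+7T|\Delta_xV_{s+1}|^2\big).$$
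Multiply by $(1+1/T)^s\mu_s(x)$ and sum over $s$ and $x$. The sum telescopes to
$$|V_0(x_0)|^2+\sum_x\langle V\rangle_x^2\le(1+1/T)^u\mu_u(|v|^2)+7T\sum_x[V]_x^2. \tag{8}$$

We prove by induction on $u$ that $\langle E^{x,u}\rangle_x^2\le5w_u(x)$ for all $x$. Assume this for all earlier times, and take any terminal data at time $u$. Unrolling the recursion gives
$$V-V^x=z\sum_{s<u}D_s(x,x)\,(\Delta_xV_{s+1})\,E^{x,s}.$$
The induction hypothesis, Cauchy–Schwarz and (7) yield
$$\langle V-V^x\rangle_x\le2\sqrt{5T}\,[V]_x,\qquad[V-V^x]_x\le2\sqrt{5T\rho}\,[V]_x=\tfrac14[V]_x .$$
Using (7) again, $[V]_x\le\sqrt\rho\,\langle V\rangle_x+\frac12[V]_x$. Hence $[V]_x\le2\sqrt\rho\,\langle V\rangle_x$ and $\langle V^x\rangle_x\le\frac32\langle V\rangle_x$. Since $28T\rho<1/2$, (8) becomes
$$|V_0(x_0)|^2+\tfrac12\sum_x\langle V\rangle_x^2\le(1+1/T)^u\mu_u(|v|^2).$$
Taking $v=e_x$ gives $\langle E^{x,u}\rangle_x^2\le\frac92w_u(x)$, which closes the induction. Taking $(u,v)=(T,D_T\mathbf 1)$ gives $|\vartheta(W)|^2\le e$. ∎

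### E.3 Final steps

Let $\theta=\eta^T$ and $k=\lceil C_0L\rceil$, with negligible terms as before. Put $t_0=8k^2/N$ and $t_1=4k^4t_0$, and consider $n=1/t$ for $t\in[t_0,t_1]$. The assumption $N\ge CHL^9$ makes $n/(Tk^2)$ as large a constant as we wish, and gives $k^3t_1\le1$. Let $p$ be the degree-$k$ Taylor polynomial of $\theta$ at $P$.

**The Taylor remainder.** Write $\vartheta(P+z\Delta)=\sum_{j\le T}\vartheta_jz^j$. Apply Lemma E.2 at $T+1$ equally spaced points of the circle $|z|=2$. Fourier inversion gives $|\vartheta_j|\le2^{1-j}$ for all $j$, outside an event of probability at most $e^{-5k^2}$. In all cases, $|\sum_{j>k}\vartheta_j|\le1+\sum_{j\le k}(2T)^j\le e^{2k^2}$. Hence $\mathbb E|\sum_{j>k}\vartheta_j|^2\le C4^{-k}$, uniformly in $x_0$ and $\omega$.

At $x_0$, the difference $\theta(Q)-p(Q)$ is the CDF of a signed measure of mass zero, whose Fourier transform is this tail sum. Parseval's identity in the sine basis of $[0,H]$ bounds its squared $L^2$ norm by $\frac2H\sum_{l\ge1}\omega_l^{-2}|\sum_{j>k}\vartheta_j(\omega_l)|^2$, where $\omega_l=\pi l/H$. Thus
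$$|\theta(Q)-p(Q)|_2\le\mathrm{negl}. \tag{9}$$

**Truncating the estimator.** Now draw $S$ from $P$. The Taylor term with degree $j_x$ in row $x$ has a $P$-degenerate kernel. By Hoeffding's variance formula, the U-statistics of these terms are orthogonal, and their second moments depend on $N$ only through the factor $\prod_x\binom N{j_x}^{-1}$. At $N=T$ these moments sum to at most $b^2$. The U-statistic $U_p$ of $p$ therefore satisfies
$$|\hat\eta-U_p|_2\le b(T/N)^{k/2}\le\mathrm{negl}. \tag{10}$$

**Extrapolation.** Construct $Q\sim\mathrm{Dir}(nP)$ by stick-breaking (Sethuraman, 1994). In each row, let the first $N$ atoms be the samples of $S$ in random order, and let the later atoms be fresh draws from $P_x$.

A monomial in $Q$ of degree at most $k$ is the probability that at most $k$ draws from specified rows have specified outcomes. Except with probability $ke^{-N/(n+1)}\le ke^{-4k^2}$, all these draws select among the first $N$ atoms. Partition the draws by the atom they select. The outcomes of the blocks are then sampled from $S$ without replacement. For $j$ draws from one row, a partition into blocks $B_1,\dots,B_l$ has the Ewens probability
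$$t^{j-l}\prod_{i=1}^l(|B_i|-1)!\Big/\prod_{i<j}(1+it).$$

The monomial coefficients of $p$ have total norm at most $b(k+1)(2T|\mathcal X|^2)^k\le be^{3k^2}$. So $\mathbb E[p(Q)\mid S]=f_t(S)+\mathrm{negl}$, where $f_t$ is a linear combination of products of Ewens probabilities, with coefficients that do not depend on $t$. At $t=0$ all blocks are singletons, so $f_0=U_p$.

Let $q(t)=\prod_{i<k}(1+it)^k$, which lies in $[1,2]$ on $[0,t_1]$. Then $q(t)(f_t-\mathbb Ef_t)$ is a polynomial in $t$ of degree at most $k^2$. By (F4) and $t_1=4k^4t_0$, its maximal $\|\cdot\|_2$-norm on $[0,t_1]$ is at most twice that on $[t_0,t_1]$. By Jensen's inequality, (9) and (10), there is therefore some $n\in[1/t_1,1/t_0]$ with
$$\big(\mathbb E_P\|\hat\eta-\theta(P)\|^2\big)^{1/2}\le4\|\theta(Q)-\mathbb E\theta(Q)\|_2+\mathrm{negl}. \tag{11}$$

**From prior spread to risk.** Return to data drawn from $Q\sim\mathrm{Dir}(nP)$. For any estimator $\tilde\theta$, Jensen's inequality gives
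$$\|(I-M_N)\theta\|_2\le\|\theta-K_N\theta\|_2\le2\|\theta-\tilde\theta\|_2 .$$
By Lemma C.1, the non-constant components have eigenvalues at most $N/(N+n)$. Telescoping over $m=\lceil2kN/n\rceil\le Ck^7$ steps of $M_N$ gives
$$\|\theta-\mathbb E\theta\|_2\le2m\|\theta-\tilde\theta\|_2+be^{-k}.$$
Substitute this in (11) and take the infimum over $\tilde\theta$. Finally, replace $\eta^T$ by $\eta$ on both sides, using $|\eta-\eta^T|\le be^{-2L}$. ∎

## F Proofs of results in Section 6

### F.1 Proof of Theorem 6.1(a)

The first inequality holds because $\|\cdot\|_{\rm val}\le\|\cdot\|_{w_1}$. For the second, by Theorem 5.1 it suffices to show that $\mathcal E_{w_1}(Q)\le CHL^2(\mathcal E_{\rm val}(Q)+\zeta)$ for every $Q$.

Put $\sigma^2=\gamma^2\max_y\mathrm{Var}_{Q_y}(V_Q)$. We have $DV_Q[Z_Q]=\gamma(I-\gamma Q)^{-1}Z_QV_Q$. The rows of $Z_Q$ are independent, and the resolvent has diagonal entries at least one. Hence $\mathcal E_{\rm val}(Q)\ge\sigma$.

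The martingale decomposition of the return gives $\mathrm{Var}(G)\le H\sigma^2$. So from any state $x$, we have $\mathbb E(G_T-V_Q(x))^2\le s^2$, where $s=\sqrt H\sigma+\zeta$. Apply Lemma B.1(b) to the kernel $1\{G_T\le z\}$, followed by Chebyshev's inequality. The standard deviation of $D\eta^T_Q[Z_Q](x)(z)$ is then at most
$$\sqrt T\,\min\{1,\ s/|z-V_Q(x)|\}.$$
Since $s\ge\zeta$, this integrates over $[0,H]$ to at most $C\sqrt T\,Ls$. By (F5) with $p=L$, taking the maximum over $x$ costs a factor $C\sqrt L$. Equation (6) completes the proof. ∎

### F.2 A routing tree

Both examples use a complete binary tree of depth $d$, in which each internal node moves to either child with probability $1/2$. Let $w_i$ be the probability under $Q$ of reaching leaf $i$ from the root, and let $\hat w_i$ be the same probability under $\hat P$.

At each node, under either $Q$ or $\hat P$, the two squared transition probabilities have expected sum at most $3/4$. Independence of the rows gives
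$$\mathbb E\sum_iw_i^2\le(3/4)^d,\qquad\mathbb E\sum_i\hat w_i^2\le(3/4)^d. \tag{12}$$
By the choice of $d$, this bound is at most any desired fixed negative power of $HN$.

Each leaf will have two equally likely successors under $P$. Under $Q$, the first has probability $p_i\sim\mathrm{Beta}(n/2,n/2)$. These variables are independent of each other and of the weights, and they satisfy $(\mathbb E|p_i-\frac12|^m)^{1/m}\le C\sqrt{m/n}$ for $m\ge1$.

### F.3 Proof of Theorem 6.1(b)

Each leaf moves to a state $+$ with reward $1$ or a state $-$ with reward $0$. Both of these return to the root. A further state $x_*$ moves to the root with probability $1/H$ and otherwise stays where it is. All other rewards are $1/2$.

**Values.** Let $q=\sum_iw_ip_i$. From any state, the next sign is $+$ with a probability that is an average of the $p_i$. All later signs are $+$ with probability $q$. Hence
$$\|V_Q-V_P\|_\infty\le\max_i|p_i-\tfrac12|+H|q-\tfrac12| .$$
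By the moment bound with $m=d$ and (12), the constant estimator $V_P$ has risk at most $C\sqrt{d/n}$.

**Distributions.** Let $\beta$ be the exit probability of $x_*$ under $Q$. Testing against the 1-Lipschitz function $|z-H/2|$ gives
$$\mathbb E_{x_*}|G-H/2|=\frac{\gamma\beta}{1-\gamma+\gamma\beta}\;m(Q),\qquad m(Q)=\mathbb E_{\rm root}|G-H/2|,$$
and $m(Q)$ does not depend on $\beta$. By Chebyshev's inequality, with prior probability at least $1/2$ we have $H\beta\in[\frac12,\frac32]$ and $q\in[\frac14,\frac34]$. Work on this event.

From the root, $G-H/2=\frac12\sum_{l\ge0}\gamma^{(d+2)l+d+1}\epsilon_l$, where the signs $\epsilon_l$ are independent. Since $d\le H$, its variance is at least $cH/d$. Its fourth central moment is at most $C$ times its squared variance, so Hölder's inequality gives $m(Q)\ge c\sqrt{H/d}$.

The derivative of the displayed fraction in $\beta$ is at least $cH$. The corresponding entry of $Z_Q$ has standard deviation at least $c/\sqrt H$, and the other rows add independent noise. Therefore $\mathcal E_{w_1}(Q)\ge cH/\sqrt d$ on the event, and Theorem 5.1 gives the claim. ∎

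### F.4 Proof of Proposition 6.2

Now each leaf has reward $1$, and either stays where it is or returns to the root. Internal nodes have reward $0$. Let $\nu_p$ be the geometric law of the time spent in a leaf with staying probability $p$. Put $\nu_Q=\sum_iw_i\nu_{p_i}$ and $\bar\nu=\mathbb E\nu_{p_1}$.

**The optimal risk.** Consider the constant estimator that treats all sojourn times as independent with law $\bar\nu$. Changing the $l$-th sojourn by $j$ steps changes the return by at most $\gamma^{l-1}j$. Coupling the sojourns therefore bounds this estimator's error by
$$\max_iW(\nu_{p_i},\bar\nu)+H\,W(\nu_Q,\bar\nu),$$
where $W$ is the Wasserstein-1 distance on the integers.

For the first term, $W(\nu_p,\nu_{1/2})=|2p-1|/(1-p)$. Since $n\ge8d$, we have $\mathbb E(1-p_i)^{-2d}\le4^{2d}$. Cauchy–Schwarz and a $d$-th moment bound on the maximum show that the first term has root mean square at most $C\sqrt{d/n}$.

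For the second, $W(\nu_Q,\bar\nu)=\sum_{j\ge1}|\sum_iw_i(p_i^j-\mathbb Ep_i^j)|$. Since $\mathbb Ep_i^{2j}\le Cj^{-4}$, (12) bounds its root mean square by $C(3/4)^{d/2}$. Hence $R^*_{w_1}\le C\sqrt{d/n}$.

**Certainty equivalence.** Both algorithms output a distribution with mean $V_{\hat P}(\mathrm{root})$ at the root. Put
$$f(p)=\frac1{1-\gamma p},\qquad h(s)=\frac{\gamma^ds}{\sum_{l<d}\gamma^l+\gamma^ds}.$$
The renewal equation gives $V_Q(\mathrm{root})=H\,h(\sum_iw_if(p_i))$, and likewise for $\hat P$.

Let $m_0=\mathbb Ef(p_1)\le3$ and $m_1=\mathbb Ef(\hat p_1)$. By (12), the two arguments of $h$ are within $H(3/4)^{d/2}$ of $m_0$ and $m_1$ in root mean square. Since $f''\ge2\gamma^2$ and $\mathbb E[\hat p_1\mid p_1]=p_1$,
$$m_1-m_0\ge\gamma^2\,\mathbb E(\hat p_1-p_1)^2\ge c/N .$$
The function $h$ is increasing and 1-Lipschitz. Because $d\le H$, it satisfies $h'\ge c/d$ on $[1,4]$. The root mean square error in the value at the root is therefore at least
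$$\frac{cH}{dN}-2H^2(3/4)^{d/2}\ge\frac{cH}{2dN}.$$
The Wasserstein error is at least the error in the mean, which completes the proof. ∎
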